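# SHARP UNIFORM ERROR BOUNDS FOR LOCAL AND GLOBAL SMOOTHING OF TOTAL VARIATION IMAGE RESTORATION ON A RECTANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type solvers for total variation (TV) restoration replace the TV term by a smoothed one with a parameter $\gamma$. The standard bound for the resulting error is $O(\gamma^{1/2})$ in $L^2$. In this paper the optimal order is determined, in the maximum norm, for isotropic TV denoising of functions on a planar rectangle. For data of Hölder class $\beta\in[0,1]$, where $\beta=0$ means merely bounded, the error is $O(\gamma^{(3+\beta)/4})$ for local smoothing of Huber (Gauss-TV) type and $O(\gamma^{(3+\beta)/(5+\beta)})$ for the global smoothing $(|\nabla u|^2+\gamma^2)^{1/2}$. Examples on the unit square show that none of these exponents can be improved. In particular, for bounded data, Gauss-TV changes the height of every edge by at most $O(\gamma^{3/4})$. For Lipschitz data, the Gauss-TV and TV reconstructions have identical level sets outside a set of gray values of measure $O(\gamma)$. For deblurring, the same orders hold in the data norm if the backprojected TV residual is of class $\beta$.

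**Key words.** total bounded variation, Huber regularization, image restoration, maximum norm estimates, level sets, Fenchel duality

**AMS subject classifications.** 94A08, 49Q20, 49M29, 65K10

## 1. Introduction

Total variation regularization [19] recovers edges because its integrand is nonsmooth and grows linearly. Many solvers remove the nonsmoothness first. *Global smoothing* uses $(|\nabla u|^2+\gamma^2)^{1/2}$ in place of $|\nabla u|$; see [1, 9]. *Local smoothing* changes the integrand only where $|\nabla u|<\gamma$. Its main example is the Huber, or Gauss-TV, function, which Hintermüller and Stadler [16] derive from a Tikhonov regularization of the Fenchel dual problem. They favor local smoothing because it stays close to the original model. From the optimality system they argue that it leaves sharp edges intact.

The available error analysis does not confirm this. Convergence as $\gamma\to0$ goes back to [1]. Comparing energies gives an $L^2$-error of order $\gamma^{1/2}$ for both kinds of smoothing. This order appears in [16, (A.8)] for the Euclidean norm, and it is still the one used in recent work [4, (2.3)]. For the TV flow, see [13]. Such a bound does not distinguish local from global smoothing, and an $L^2$-bound gives no pointwise control of edges. For convex programs, better orders follow from the existence of a multiplier for the problem that selects the limit solution [15]. In function space this is a source condition, which cannot be read off from the data.

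A second line of work concerns jump sets. By [5, 8, 20], denoising creates no new jumps, and [20] explicitly includes the Huber model. These results compare the reconstruction with the data. They do not say whether an edge of the TV reconstruction survives smoothing. The level set convergence in [7] concerns a different limit, that of vanishing regularization weight and noise.

In this paper, $\Omega\subset\mathbb R^2$ is an open rectangle, $\alpha>0$, and we consider

$$
\min_{v\in \mathrm{BV}(\Omega)}\ \frac12\int_\Omega|v-f|^2\,dx+\alpha\,\mathcal R_\gamma(v). \tag{$\mathcal P_\gamma$}
$$

Here $\mathcal R_0(v)=|Dv|(\Omega)$ is the isotropic total variation and $\mathcal R_\gamma$, $\gamma>0$, is its smoothed version. With the Huber function this is the denoising model of [16] for $r=2$ and $\mu=0$, posed in BV with natural boundary conditions. We find the optimal exponent $\theta$ in the estimate $\|u_\gamma-u\|_{L^\infty}\le C\gamma^\theta$ for the solutions $u_\gamma$ of $(\mathcal P_\gamma)$ and $u$ of $(\mathcal P_0)$.

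| Data $f$ | Local smoothing | Global smoothing |
|---|---|---|
| bounded | $3/4$ | $3/5$ |
| $\beta$-Hölder | $(3+\beta)/4$ | $(3+\beta)/(5+\beta)$ |
| Lipschitz, or $C^\infty$ | $1$ | $2/3$ |

No source condition is assumed. In the worst case, local smoothing of discontinuous data is thus more accurate than global smoothing of $C^\infty$ data. To reach an accuracy $\varepsilon$ with Gauss-TV for bounded data, $\gamma\sim\varepsilon^{4/3}$ suffices in the maximum norm, whereas the standard estimate asks for $\gamma\sim\varepsilon^2$ in $L^2$. To my knowledge, no order better than $1/2$ was known for these classes of data. Other domains, higher dimensions, anisotropic norms, and discretizations are not treated.

The proof rests on a geometric estimate. If a vector field of length at most one has bounded divergence and is almost equal to the unit normal on two nearby, almost minimizing curves, then it has almost unit length between them. Several tools used to prove this estimate are borrowed. The replacement of an almost minimizer by the minimizer of a penalized problem is the selection principle of [10]. Measuring tilt against an extended normal field is standard in regularity and stability theory [14, 18].

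The paper is organized as follows. Section 2 introduces the smoothed problems and states the results. The geometric estimate is proved in section 3 and the error bounds in section 4. Section 5 contains the examples that show sharpness.

Throughout, $|A|$ is the Lebesgue measure of a set, $P(A)$ its perimeter, $\partial^*A$ its reduced boundary, and $\nu_A$ its *inner* unit normal. Integrals over curves are taken with respect to $\mathcal H^1$. For $\beta\in[0,1]$ we put

$$
\|f\|_\beta=\|f\|_{L^\infty}+\operatorname*{ess\,sup}_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\beta}.
$$

Thus $\|\cdot\|_0$ is equivalent to the $L^\infty$-norm, and $\|f\|_0\le3\|f\|_\beta$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $\gamma$.

## 2. The smoothed problems and their errors

### 2.1. Smoothing and duality

For $\gamma>0$ let

$$
\mathcal R_\gamma(v)=\int_\Omega\gamma\,\psi(|\nabla v|/\gamma)\,dx+|D^sv|(\Omega),
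$$

where $\psi$ is of one of two types.

- **(L)** $\psi\in C^1[0,\infty)$ is convex, $\psi'(0)=0$, and $\psi(t)=t$ for $t\ge1$. We set $\kappa=1$.
- **(G)** $\psi(t)=(1+t^2)^{1/2}$. We set $\kappa=1/2$.

Up to an additive constant, Gauss-TV is the case of (L) with $\psi(t)=(1+t^2)/2$ on $[0,1]$. For both types $0\le\psi'\le1$ and

$$
t\,(1-\psi'(t))\le(1-\psi'(t))^\kappa\qquad(t\ge0). \tag{2.1}
$$

This is clear for (L). For (G) it follows from $1-\psi'(t)\le t^{-2}$.

For $r\in[0,1]$ define $\omega(r)=\inf_{t\ge0}(\psi(t)-rt)$. This function is continuous, concave, and nonincreasing, with $\omega(1)=0$ and $\omega(0)=\psi(0)>0$. For (G) it equals $(1-r^2)^{1/2}$. Hence, for both types,

$$
\omega(r)\ge\psi(0)(1-r)^\kappa. \tag{2.2}
$$

Let $Q$ be the set of fields $q$ with $|q|\le1$ a.e., $\operatorname{div}q\in L^2(\Omega)$, and zero normal trace on $\partial\Omega$. We use the standard dual representation (see [11])

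$$
\mathcal R_\gamma(v)=\sup_{q\in Q}\Big\{-\int_\Omega v\operatorname{div}q\,dx+\gamma\int_\Omega\omega(|q|)\,dx\Big\},\qquad v\in L^2(\Omega),\ \gamma\ge0, \tag{2.3}
$$

with the value $+\infty$ outside $\mathrm{BV}(\Omega)$. Each $(\mathcal P_\gamma)$ has a unique solution, and the solution map is nonexpansive in $L^2$.

### 2.2. Main results

Set

$$
\rho=\frac{2\kappa(1+\beta)}{3+\beta},\qquad 
\theta=\frac1{2-\rho}=\begin{cases}(3+\beta)/4&\text{for (L)},\\ (3+\beta)/(5+\beta)&\text{for (G)}.\end{cases} \tag{2.4}
$$

**THEOREM 2.1.** *Let $\beta\in[0,1]$ and $\|f\|_\beta\le M$. There is $C=C(\Omega,\alpha,\beta,M)$ such that*

$$
\|u_\gamma-u\|_{L^\infty(\Omega)}\le C\gamma^\theta\qquad\text{for all }\gamma>0 .
$$

For Lipschitz data, local smoothing leaves most level sets unchanged.

**THEOREM 2.2.** *Let $\psi$ be of type* (L) *and $\|f\|_1\le M$. For every $\gamma>0$ there is a set $\Sigma_\gamma\subset\mathbb R$ with $|\Sigma_\gamma|\le C(\Omega,\alpha,M)\gamma$ such that, up to null sets,*

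$$
\{u_\gamma>s\}=\{u>s\}\qquad\text{for all }s\notin\Sigma_\gamma .
$$

Let $[v](x)$ be the difference between the approximate upper and lower limits of $v$ at $x$. At a jump point this is the height of the edge. Both limits are monotone in $v$ and commute with adding constants, so Theorem 2.1 has an immediate consequence.

**COROLLARY 2.3.** *Under the assumptions of Theorem 2.1, $|[u_\gamma](x)-[u](x)|\le2C\gamma^\theta$ at every $x\in\Omega$. In particular, every edge of $u$ higher than $2C\gamma^\theta$ is a discontinuity of $u_\gamma$ at the same location.*

The next result covers deblurring.

**THEOREM 2.4.** *Let $K$ be a bounded linear operator on $L^2(\Omega)$ and $z\in L^2(\Omega)$. Let $u$ and $u_\gamma$ minimize $\frac12\|Kv-z\|_{L^2}^2+\alpha\mathcal R(v)$ for $\mathcal R=\mathcal R_0$ and $\mathcal R=\mathcal R_\gamma$, respectively. If $\|K^*(Ku-z)\|_\beta\le M$, then*

$$
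\|K(u_\gamma-u)\|_{L^2}\le C(\Omega,\alpha,\beta,M,\|K\|)\,\gamma^\theta .
$$

If $K$ is an integral operator with a Lipschitz kernel, such as a Gaussian blur, the hypothesis holds with $\beta=1$ and some $M$ for every $z\in L^2(\Omega)$.

Finally, the exponents are optimal, even in weaker norms.

**THEOREM 2.5.** *Let $\Omega=(0,1)^2$ and $\alpha=1$. Fix $\beta\in[0,1]$ and $\psi$ of type* (L) *or* (G).

(a) *There are $M_0,c,\gamma_0>0$ such that for each $\gamma\in(0,\gamma_0]$ some $f$ with $\|f\|_\beta\le M_0$ satisfies $\|u_\gamma-u\|_{L^1}\ge c\gamma^\theta$. For $\beta=1$, one $C^\infty$ function $f$ serves for all such $\gamma$.*

(b) *For $\beta<1$ there is a single $f$ with $\|f\|_\beta<\infty$ for which $\|u_\gamma-u\|_{L^2}=O(\gamma^\vartheta)$, $\gamma\to0$, fails for every $\vartheta>\theta$.*

## 3. Fields in thin layers

In this section $\mathbb T$ is a flat rectangular two-dimensional torus and $h$ is a continuous function on $\mathbb T$ with $\|h\|_\beta\le M$. We write

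$$
J(A)=P(A)+\int_Ah\,dx .
$$

Constants depend only on $\mathbb T$, $\beta$, and $M$.

### 3.1. Reference curves

The following facts are essentially known. A proof is given in Appendix A.

**LEMMA 3.1.** *Let $0\le\lambda\le2$, and suppose that $J(A)\le J(A')+\lambda|A\triangle A'|$ for all $A'$. After a change on a null set, $A$ is open and $\partial A$ is a finite, possibly empty, union of disjoint embedded closed $C^{1,1}$ curves. Their curvature $k=\operatorname{div}_{\partial A}\nu_A$ satisfies $|k-h|\le\lambda$ a.e.*

*Moreover, there is $r_0=r_0(\mathbb T,M)\in(0,1)$ with the following properties. The signed distance $b$ to $\partial A$, positive in $A$, is $C^{1,1}$ on $\{|b|\le r_0\}$. There $|bk|\le1/2$ and $\Delta b=k/(1+bk)$ a.e., with $k$ evaluated at the nearest point of $\partial A$. For $0<t\le r_0$, the set $\{|b|=t\}$ consists of closed curves of length at least $r_0$ each.*

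For such a set $A$, let $\xi$ be the product of $\nabla b$ with a fixed Lipschitz cutoff function of $b$ that has values in $[0,1]$, equals one for $|b|\le r_0/2$, and vanishes for $|b|\ge r_0$. If $\partial A=\emptyset$, put $b=\pm\infty$ and $\xi=0$. Then $\xi$ is Lipschitz, $|\xi|\le1$, and Lemma 3.1 gives

$$
|\operatorname{div}\xi|\le C,\qquad|\operatorname{div}\xi-h|\le C\big(\lambda+\min\{1,|b|\}^\beta\big)\quad\text{a.e.} \tag{3.1}
$$

For a set $G$ of finite perimeter, define its excess by

$$
\operatorname{Ex}(G)=P(G)+\int_G\operatorname{div}\xi\,dx=\int_{\partial^*G}(1-\xi\cdot\nu_G)\ge0 .
$$

Note that $\operatorname{Ex}(A)=0$. The next lemma says that a set of small excess differs from $A$ essentially only in a thin strip.

**LEMMA 3.2.** *There are $c_0,C_0>0$ with the following property. Let $w,X\in(0,c_0]$, $|G\triangle A|\le w$, and $\operatorname{Ex}(G)\le X$. Then $H=C_0\big(w+X+(wX)^{1/3}\big)$ satisfies $H\le r_0/2$ and*

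$$
|(G\triangle A)\cap\{|b|\ge H\}|\le CX^2 .
$$

*Proof.* The set $G$ can be approximated in $L^1$ by smooth sets with converging perimeters, and the excess converges along such a sequence. We may therefore assume that $G$ is smooth, at the cost of doubling $w$ and $X$ and adjusting the constants. Put $D=G\triangle A$ and, for $0<t<r_0/2$,

$$
D_t=D\cap\{|b|>t\},\qquad\ell(t)=\mathcal H^1(D\cap\{|b|=t\}),\qquad L(t)=\mathcal H^1(\partial G\cap\{|b|>t\})+\ell(t).
$$

The coarea formula gives $\int\ell\,dt\le w$. For a.e. $t$ we have $P(D_t)\le L(t)$.

Apply the divergence theorem to $\xi$ on the two parts $G\cap\{b<-t\}$ and $\{b>t\}\setminus G$ of $D_t$. This gives

$$
\int_{\partial G\cap\{|b|>t\}}\xi\cdot\nu_G\le\ell(t)+C|D_t|,
$$

and so $L(t)\le X+2\ell(t)+C|D_t|$. For small $w$, the isoperimetric inequality on $\mathbb T$ yields $|D_t|\le CL(t)^2$, and hence $|D_t|\le Cw^{1/2}L(t)$. If $c_0$ is small, we conclude that for a.e. $t$

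$$
L(t)\le2X+4\ell(t),\qquad|D_t|\le C(X+\ell(t))^2. \tag{3.2}
$$

It remains to find $t<H$ at which (3.2) holds and $\ell(t)=0$. Choose $t_1\in(0,H/2)$ at which (3.2) holds and $\ell(t_1)\le4w/H$. Let $\mathcal Z$ be the set of $t\in(t_1,H)$ for which $\partial G$ meets $\{|b|=t\}$. On $\partial G\cap\{|b|<H\}$, the tangential derivative $b'$ of $b$ satisfies

$$
|b'|^2=1-(\xi\cdot\nu_G)^2\le2(1-\xi\cdot\nu_G).
$$

The one-dimensional area formula and the Cauchy–Schwarz inequality give

$$
|\mathcal Z|^2\le\Big(\int_{\partial G\cap\{t_1<|b|<H\}}|b'|\Big)^2\le2XL(t_1)\le4X^2+32Xw/H .
$$

If $t\in(t_1,H)\setminus\mathcal Z$, each closed curve in $\{|b|=t\}$ lies entirely inside or entirely outside $D$. Thus $\ell(t)=0$ or $\ell(t)\ge r_0$. The second alternative occurs on a set of measure at most $w/r_0$.

Choose $C_0$ so large that $|\mathcal Z|+w/r_0\le H/4$, and then $c_0$ so small that $H\le r_0/2$. Then $\ell=0$ on a subset of $(H/2,H)$ of positive measure, and (3.2) proves the claim. ∎

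### 3.2. The layer estimate

Let $G_2\subset G_1$ be sets of finite perimeter and $B=G_1\setminus G_2$. For a bounded field $q$ and a Lipschitz function $\zeta$, put

$$
T_q(\zeta)=\int_B(q\cdot\nabla\zeta+h\zeta)\,dx+\int_{\partial^*G_1}\zeta-\int_{\partial^*G_2}\zeta .
$$

This functional vanishes if $\operatorname{div}q=h$ in $B$ and $q$ equals the inner normal on both boundaries.

**PROPOSITION 3.3.** *There is $d_0\in(0,1]$ with the following property. Let $0<d\le d_0$, and put*

$$
w=d^{(3-\beta)/2},\qquad m=d^{(3+\beta)/2}.
$$

*Assume that $|q|\le1$ and*

(i) *$J(G_i)\le J(A')+d^\beta|G_i\triangle A'|+m$ for $i=1,2$ and all $A'$;*

(ii) *$|B|\le w$;*

(iii) *$|T_q(\zeta)|\le m\|\zeta\|_{L^\infty}$ for all Lipschitz $\zeta$.*

*Then*

$$
\int_B(1-|q|)\,dx\le Cdm .
$$

*Proof.* We shall use the relations $m=d^\beta w$, $mw=d^3$, and $m\le w\le d$.

*Step 1: A reference set.* Let $A$ minimize $J(A)+2d^\beta|A\triangle G_1|$. Lemma 3.1 applies to $A$ with $\lambda=2d^\beta$. By minimality and (i),

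$$
J(A)+2d^\beta|A\triangle G_1|\le J(G_1)\le J(A)+d^\beta|A\triangle G_1|+m .
$$

Hence $|A\triangle G_1|\le w$. By (ii) and (i), the sets $D_i=G_i\triangle A$ satisfy $|D_i|\le2w$, and $J(G_i)-J(A)\le3m$.

*Step 2: The excess is $O(m)$.* Put $X=\max\{m,\operatorname{Ex}(G_1),\operatorname{Ex}(G_2)\}$. Since $\operatorname{Ex}(A)=0$,

$$
\operatorname{Ex}(G_i)=J(G_i)-J(A)+\int_{\mathbb T}(1_{G_i}-1_A)(\operatorname{div}\xi-h)\,dx. \tag{3.3}
$$

In particular $X\le Cw$. For small $d_0$, Lemma 3.2 provides a number $H$ with

$$
H\le Cd(X/m)^{1/3},\qquad|D_i\cap\{|b|\ge H\}|\le CX^2 .
$$

Split the integral in (3.3) at $|b|=H$ and use (3.1). This gives

$$
X\le Cm+CH^\beta w+CX^2\le Cm(X/m)^{1/3}+CwX .
$$

The last term is absorbed for small $d_0$. Thus $X\le Cm$ and $H\le Cd$. Since $B\subset D_1\cup D_2$, the set $B'=B\cap\{|b|\ge H\}$ has measure at most $Cm^2$.

*Step 3: Testing with the distance function.* Let $\zeta=\max\{-H,\min\{b,H\}\}$. On $B\setminus B'$ we have $\nabla\zeta=\xi$ and $|\xi|=1$, while $\nabla\zeta=0$ a.e. on $B'$. Therefore

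$$
\int_B(1-|q|)\,dx\le|B'|+\int_B(\xi-q)\cdot\nabla\zeta\,dx=|B'|+T_\xi(\zeta)-T_q(\zeta).
$$

By the divergence theorem,

$$
T_\xi(\zeta)=\int_B\zeta(h-\operatorname{div}\xi)\,dx+\int_{\partial^*G_1}\zeta(1-\xi\cdot\nu_{G_1})-\int_{\partial^*G_2}\zeta(1-\xi\cdot\nu_{G_2}).
$$

Hence $|T_\xi(\zeta)|\le H(Cd^\beta w+C|B'|+2X)\le Cdm$. Together with (iii) and $m^2\le dm$, this ends the proof. ∎

## 4. Error analysis

### 4.1. Reductions and a flux identity

We begin with Theorems 2.1 and 2.2. Dividing $f$, the solutions, and $\gamma$ by $\alpha$, we may assume that $\alpha=1$.

Extend $f$ by even reflection to a torus $\mathbb T$ made of four copies of $\Omega$. This preserves $\|f\|_\beta$. By uniqueness the periodic solutions are symmetric, and the gradient of a symmetric BV function does not charge the reflection axes. The periodic solutions therefore restrict to the solutions on $\Omega$. Mollification does not increase $\|f\|_\beta$, and the solutions depend continuously on $f$ in $L^2$. Thus we may also assume that $f$ is Lipschitz, provided that our constants involve only $M$.

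The solution map on $\mathbb T$ preserves order, because

$$
\mathcal R_\gamma(\min\{v_1,v_2\})+\mathcal R_\gamma(\max\{v_1,v_2\})\le\mathcal R_\gamma(v_1)+\mathcal R_\gamma(v_2).
$$

It also commutes with translations and with adding constants. Hence $u$ and $v:=u_\gamma$ are Lipschitz and bounded by $M$. In particular, it suffices to consider small $\gamma$.

Put $p=\psi'(|\nabla v|/\gamma)\nabla v/|\nabla v|$, with $p=0$ where $\nabla v=0$, and put $\delta=1-|p|$. The Euler–Lagrange equation and (2.1) give

$$
\operatorname{div}p=v-f,\qquad p\cdot\nabla v=|p||\nabla v|,\qquad\delta|\nabla v|\le\gamma\delta^\kappa. \tag{4.1}
$$

For $u$ we use the following known characterization [2, 6]. For every $s$, the set $\{u>s\}$ minimizes

$$
J_s(A)=P(A)+\int_A(s-f)\,dx,
$$

and every minimizer lies between $\{u>s\}$ and $\{u\ge s\}$ up to null sets.

The next lemma is a substitute for this characterization for $v$. Let $E\subset\mathbb T$ be open with $C^1$ boundary, possibly empty, and set

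$$
U=\mathbb T\setminus\overline E,\quad F_s=\{v>s\},\quad U_s=U\cap F_s,\quad G_s=E\cup F_s,\quad\sigma(s)=\int_{U\cap\{v=s\}}\delta .
$$

Let $p_\nu\in L^\infty(\partial E)$ be the outer normal trace of $p$ on $\partial U$. It satisfies $|p_\nu|\le1$; see [3].

**LEMMA 4.1.** *For all $s$ outside a null set, $G_s$ has finite perimeter and every Lipschitz function $\zeta$ satisfies*

$$
\int_{U_s}\big(p\cdot\nabla\zeta+(v-f)\zeta\big)dx+\int_{\partial^*G_s}\zeta-\int_{\partial E}\zeta
=\int_{U\cap\{v=s\}}\zeta\delta-\int_{\partial E\cap F_s}\zeta(1-p_\nu). \tag{4.2}
$$

*Moreover, for $s_1<s_2$,*

$$
\int_{s_1}^{s_2}\sigma\,ds\le\gamma\int_{U_{s_1}\setminus U_{s_2}}\delta^\kappa\,dx,\qquad\text{and}\qquad\int_{\mathbb R}\sigma\,ds\le\gamma|\mathbb T|. \tag{4.3}
$$

*Proof.* Apply the Gauss–Green formula on $U$ to $p$ and the test function $\zeta\varphi(v)$, where $\varphi(t)=\int_{-\infty}^t\eta\,ds$ and $\eta\in C_c(\mathbb R)$ is arbitrary. By (4.1) and the coarea formula, for a.e. $s$,

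$$
\int_{U_s}\big(p\cdot\nabla\zeta+(v-f)\zeta\big)dx+\int_{U\cap\{v=s\}}\zeta|p|=\int_{\partial E\cap F_s}\zeta p_\nu .
$$

The exceptional set can be chosen independently of $\zeta$: use a countable dense subset of $C^1(\mathbb T)$, and then mollify.

For a.e. $s$, the set $\{v=s\}$ has finite length, agrees with $\partial^*F_s$ up to an $\mathcal H^1$-null set, and meets $\partial E$ in an $\mathcal H^1$-null set. For these $s$,

$$
\int_{\partial^*G_s}\zeta-\int_{\partial E}\zeta=\int_{U\cap\{v=s\}}\zeta-\int_{\partial E\cap F_s}\zeta .
$$

Adding the two identities gives (4.2). The coarea formula and (4.1) give (4.3). ∎

Levels outside the null set of Lemma 4.1 are called *regular*.

### 4.2. Proof of Theorem 2.1 for $\rho<1$

This covers all cases except (L) with $\beta=1$. Fix $a\in[-M,M]$. We show that

$$
v\le a+C\gamma^\theta\qquad\text{a.e. on }\{u\le a\}, \tag{4.4}
$$

with $C$ independent of $a$. Letting $a$ run through a countable dense set then gives $v\le u+C\gamma^\theta$. The opposite bound follows on replacing $f$ by $-f$.

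Subtracting $a$ from $f$, $u$, and $v$, we assume that $a=0$. This at most doubles $M$. Take $h=-f$, so that $J=J_0$. Let $E$ be the representative of the minimizer $\{u>0\}$ given by Lemma 3.1, and put $V(s)=|U_s|$. For regular $s>0$, (4.2) with $\zeta=1$ reads

$$
\sigma(s)=\big(J(G_s)-\min J\big)+\int_{U_s}v\,dx+\int_{\partial E\cap F_s}(1-p_\nu). \tag{4.5}
$$

All three terms on the right are nonnegative. In particular,

$$
sV(s)\le\sigma(s). \tag{4.6}
$$

It therefore suffices to show that $\sigma$ vanishes at most levels.

Fix $\varepsilon\in(0,1)$. For small $m>0$, define $d$ and $w$ as in Proposition 3.3, and let

$$
S_m=\{s>\varepsilon\ \text{regular}:\ m/8<\sigma(s)\le m/4\}.
$$

Divide $S_m$ into classes according to the integer part of $V(s)/w$. By (4.6) there are at most $1+\min\{|\mathbb T|,m/\varepsilon\}/w$ classes.

Let $s_1<s_2$ lie in the same class. We apply Proposition 3.3 with $q=p$ to $G_{s_2}\subset G_{s_1}$, so that $B=U_{s_1}\setminus U_{s_2}$ up to a null set. Condition (i) follows from (4.5), and (ii) from the definition of the classes. For (iii), subtract the identities (4.2) for $s_1$ and $s_2$. By (4.5),

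$$
|T_p(\zeta)|\le\Big(\int_Bv\,dx+\sum_{i=1}^2\Big[\sigma(s_i)+\int_{\partial E\cap F_{s_i}}(1-p_\nu)\Big]\Big)\|\zeta\|_{L^\infty}\le2\big(\sigma(s_1)+\sigma(s_2)\big)\|\zeta\|_{L^\infty},
$$

and the last factor in front of the norm is at most $m$. Hence $\int_B\delta\,dx\le Cdm$. By (4.3) and Hölder's inequality,

$$
\int_{s_1}^{s_2}\sigma\,ds\le C\gamma w^{1-\kappa}(dm)^\kappa=C\gamma w\,d^{\kappa(1+\beta)}=C\gamma wm^\rho .
$$

Let $s_1$ and $s_2$ tend to the infimum and the supremum of the class. Since $\sigma>m/8$ on the class, its measure is at most $C\gamma wm^{\rho-1}$. Summing over the classes gives

$$
|S_m|\le C\gamma\Big(d^{\kappa(1+\beta)-\beta}+m^\rho\min\{m^{-1},\varepsilon^{-1}\}\Big). \tag{4.7}
$$

Because $\kappa\ge1/2$, the first term in the parentheses is at most one. The same argument applies with $0$ in place of $\beta$, and then it gives

$$
|S_m|\le C\gamma m^{1/3}/\varepsilon. \tag{4.8}
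$$

Fix $m_0$ such that (4.7) and (4.8) hold for $m\le m_0$, and sum over $m=2^{-j}m_0$, $j\ge0$.

- By (4.8), the terms with $m\le\varepsilon^3$ contribute at most $C\gamma$.
- By (4.7) and $0<\rho<1$, the other terms contribute at most $C\gamma(1+|\log\varepsilon|+\varepsilon^{\rho-1})$.
- By (4.3), the levels with $\sigma>m_0/4$ have measure at most $C\gamma$.

Altogether,

$$
|\{s>\varepsilon:\sigma(s)>0\}|\le C\gamma\varepsilon^{\rho-1}.
$$

Since $V$ is nonincreasing, (4.6) implies that $V(s)=0$ for $s>\varepsilon+C\gamma\varepsilon^{\rho-1}$. For $\varepsilon=\gamma^\theta$ we have $\gamma\varepsilon^{\rho-1}=\varepsilon$. This proves (4.4). ∎

### 4.3. Proof of Theorem 2.2 and of the remaining case of Theorem 2.1

Now $\kappa=\beta=1$, and we use Lemma 4.1 with $E=\emptyset$. For regular $s$, (4.2) with $\zeta=1$ gives

$$
J_s(F_s)=\sigma(s)+\int_{F_s}(s-v)\,dx .
$$

For any $A$ we have $P(A)+\int_A\operatorname{div}p\,dx\ge0$, and so $J_s(A)\ge\int_A(s-v)\,dx\ge\int_{F_s}(s-v)\,dx$. Thus

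$$
J_s(F_s)\le\min J_s+\sigma(s). \tag{4.9}
$$

If $\sigma(s)=0$ and $|\{u=s\}|=0$, it follows that $F_s=\{u>s\}$ up to a null set. It remains to prove that $|\{\sigma>0\}|\le C\gamma$.

Fix $s_0\in[-M,M]$ and put $h=s_0-f$. For $r>0$ let $B_r=F_{s_0-r}\setminus F_{s_0+r}$ and $Y(r)=\int_{s_0-r}^{s_0+r}\sigma\,ds$. For a.e. $r$, both levels $s_0\pm r$ are regular and $Y'(r)=\sigma(s_0-r)+\sigma(s_0+r)$. For such $r$ set

$$
d=r+|B_r|+Y'(r)^{1/2}.
$$

We check the hypotheses of Proposition 3.3 for the sets $F_{s_0\pm r}$, with $w=d$ and $m=d^2$. Condition (i) follows from (4.9) and $r\le d$, and (ii) is clear. Since $|v-s_0|\le r$ on $B_r$, (4.2) gives

$$
|T_p(\zeta)|\le(r|B_r|+Y'(r))\|\zeta\|_{L^\infty}\le d^2\|\zeta\|_{L^\infty},
$$

which is (iii). If $d\le d_0$, the proposition and (4.3) yield $Y(r)\le C\gamma d^3$. If $d>d_0$, the same bound follows from $Y\le\gamma|\mathbb T|$. Thus there is $C_1=C_1(\mathbb T,M)$ with

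$$
(Y(r)/\gamma)^{1/3}\le C_1\big(r+|B_r|+Y'(r)^{1/2}\big)\qquad\text{for a.e. }r>0. \tag{4.10}
$$

Put $c_1=1/(12C_1^2)$ and $a_1=c_1/(4C_1)$, and assume that $\gamma\le a_1$. Suppose that $s_0$ is a Lebesgue point of $\sigma$ with $\sigma(s_0)>0$, and that

$$
|B_r|\le a_1r/\gamma\qquad\text{for all }r>0. \tag{4.11}
$$

The function $y(t)=(Y(\gamma t)/\gamma)^{1/3}$ is positive and locally absolutely continuous on $(0,\infty)$, with $3y^2y'=Y'(\gamma t)$. By (4.10) and (4.11),

$$
y\le\tfrac12c_1t+C_1y\,(3y')^{1/2}\qquad\text{a.e.}
$$

Hence $y'\ge c_1$ a.e. on the set where $y>c_1t$. For small $t$ we do have $y>c_1t$, because $y(t)^3/t\to2\sigma(s_0)>0$. So $y-c_1t$ stays positive for all $t$. This contradicts $y^3\le|\mathbb T|$.

Therefore (4.11) fails at a.e. $s_0$ with $\sigma(s_0)>0$. Now $|B_r|$ is the mass that the push-forward of Lebesgue measure under $v$ gives to $(s_0-r,s_0+r]$, and the total mass is $|\mathbb T|$. By the weak-type Hardy–Littlewood inequality for measures, (4.11) fails only on a set of measure at most $C|\mathbb T|\gamma/a_1$. This proves Theorem 2.2.

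Finally, by Fubini's theorem, for a.e. $x$ almost every level between $u(x)$ and $v(x)$ belongs to $\Sigma_\gamma$. Hence $|u-v|\le|\Sigma_\gamma|\le C\gamma$, which completes the proof of Theorem 2.1. ∎

### 4.4. Deblurring

We return to $\Omega$, and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Define

$$
\Psi(k)=\sup\Big\{\int_\Omega\omega(|q|)\,dx:\ q\in Q,\ \operatorname{div}q=k\Big\},
$$

with $\Psi=-\infty$ outside $\operatorname{div}Q$. By weak compactness and the concavity of $q\mapsto\omega(|q|)$, the function $\Psi$ is concave and upper semicontinuous. By (2.3) and Fenchel duality, for $\gamma>0$,

$$
\mathcal R_\gamma(v)\ge-(v,k)+\gamma\Psi(k),\quad\text{with equality if and only if }-k\in\partial\mathcal R_\gamma(v). \tag{4.12}
$$

For $\gamma=0$ the same holds for $k\in\operatorname{div}Q$, and $\partial\mathcal R_0(v)\subset\operatorname{div}Q$.

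The next lemma turns a convergence rate into a stability estimate. Converse results of this kind are familiar from regularization theory; compare [17].

**LEMMA 4.2.** *Let $h\in\operatorname{div}Q$, and let $v_\eta$ solve $(\mathcal P_\eta)$ with $\alpha=1$ and $f=-h$. Suppose that $\|v_\eta\|\le C_2\eta^\vartheta$ for all $\eta>0$, where $\vartheta>1/2$. Then there is $C=C(C_2,\vartheta)$ such that*

$$
\Psi(k)\le\Psi(h)+C\eta^{2\vartheta-1}+\frac{\|k-h\|^2}{4\eta}\qquad\text{for all }k\in L^2(\Omega),\ \eta>0 .
$$

*Proof.* Put $h_\eta=h+v_\eta$, so that $-h_\eta\in\partial\mathcal R_\eta(v_\eta)$. By (4.12),

$$
\eta\big(\Psi(k)-\Psi(h_\eta)\big)\le(v_\eta,k-h)-\|v_\eta\|^2\le\tfrac14\|k-h\|^2. \tag{4.13}
$$

The choice $k=h_{2\eta}$ gives $\Psi(h_{2\eta})\le\Psi(h_\eta)+C\eta^{2\vartheta-1}$. Sum this over the parameters $2^{-j}\eta$, $j\ge1$. Since $h_{2^{-j}\eta}\to h$ and $\Psi$ is upper semicontinuous, we obtain $\Psi(h_\eta)\le\Psi(h)+C\eta^{2\vartheta-1}$. Inserting this into (4.13) proves the lemma. ∎

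*Proof of Theorem 2.4.* Put $h=K^*(Ku-z)/\alpha$, $k=K^*(Ku_\gamma-z)/\alpha$, and $e=u_\gamma-u$. Then $-h\in\partial\mathcal R_0(u)$ and $-k\in\partial\mathcal R_\gamma(u_\gamma)$. In particular $h,k\in\operatorname{div}Q$.

By (2.3), the TV denoising solution with weight one for the datum $-h$ is zero. Theorem 2.1 therefore verifies the hypothesis of Lemma 4.2 with $\vartheta=\theta$. From (4.12) we obtain $(u_\gamma,k-h)\le\gamma(\Psi(k)-\Psi(h))$ and $(u,k-h)\ge0$. Thus

$$
\frac{\|Ke\|^2}{\alpha}=(e,k-h)\le C\gamma\eta^{2\theta-1}+\frac{\gamma\|K\|^2}{4\alpha^2\eta}\|Ke\|^2 .
$$

Choose $\eta=\gamma(1+\|K\|^2)/\alpha$ and absorb the last term. ∎

## 5. Sharpness of the exponents

In this section we prove Theorem 2.5. Points of $\Omega=(0,1)^2$ are written as $(x,y)$, and $S=(0,1)\times(\frac14,\frac34)$. Fix smooth functions $\chi,\chi_1$ of $y$ with values in $[0,1]$ such that

- $\chi$ has compact support in $(0,1)$ and equals one on $[\frac18,\frac78]$;
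- $\chi_1$ has compact support in $(\frac18,\frac78)$ and equals one on $[\frac14,\frac34]$.

Put $\omega_0=\int_\Omega\omega(\chi)$.

All examples have the form $f=-\operatorname{div}q^0$ with $q^0\in Q$. By (2.3), $u=0$, and $u_\gamma$ minimizes

$$
\mathcal E(v)=\mathcal R_\gamma(v)+(v,\operatorname{div}q^0)+\tfrac12\|v\|^2 .
$$

We use two bounds for this energy. If $q\in Q$ and $\operatorname{div}q=\operatorname{div}q^0-\eta\chi_1'$ with $\eta>0$, then (2.3) gives

$$
\mathcal E(v)\ge\gamma\int_\Omega\omega(|q|)-C\eta\|v\|_{L^1}. \tag{5.1}
$$

If $W$ is Lipschitz, then

$$
\mathcal E(u_\gamma)\le\mathcal E(\gamma W)=\gamma\int_\Omega\big(\psi(|\nabla W|)-q^0\cdot\nabla W\big)+\tfrac12\gamma^2\|W\|^2. \tag{5.2}
$$

For $\Theta\ge1$ and $r\in[0,1]$, let $t_\Theta(r)$ be the smallest minimizer of $\psi(t)-rt$ on $[0,\Theta]$. Put $e_\Theta=0$ for (L) and $e_\Theta=1/\Theta$ for (G). Then

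$$
\psi(t_\Theta(r))-r\,t_\Theta(r)\le\omega(r)+e_\Theta,\qquad\psi(t)-t\le e_\Theta\quad(t\ge\Theta). \tag{5.3}
$$

For (L) this is immediate. For (G), the constraint $t\le\Theta$ matters only if $r\ge\psi'(\Theta)$, and then $\psi(\Theta)-r\Theta\le(1+\Theta^2)^{-1/2}$. The second inequality follows from $\psi(t)-t\le1/t$.

### 5.1. Smooth data

Take $q^0=(0,\chi)$, so that $f=-\chi'$. Use $q=(0,\chi-\eta\chi_1)$ with $0<\eta\le1$, and $W=\int_0^yt_\Theta(\chi)\,dy'$. Since $|S|=1/2$, the bounds (5.1)–(5.3) give

$$
C\eta\|u_\gamma\|_{L^1}\ge\tfrac12\gamma\,\omega(1-\eta)-\gamma e_\Theta-\tfrac12\gamma^2\Theta^2 .
$$

For (L), choose $\eta=\Theta=1$ to obtain $\|u_\gamma\|_{L^1}\ge c\gamma$ for small $\gamma$. For (G), choose $\Theta=\gamma^{-1/3}$ and $\eta=36\gamma^{2/3}$. The right-hand side is then at least $\gamma^{4/3}$, so $\|u_\gamma\|_{L^1}\ge c\gamma^{2/3}$. This proves part (a) for $\beta=1$.

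### 5.2. Textured data

Let $\beta<1$. For a large integer $N$, put

$$
d=\frac1{4N},\qquad\tau=d^{(1+\beta)/2},\qquad R=\frac\tau d=d^{-(1-\beta)/2}.
$$

Let $g=\tau\sin(\pi x)\sin(\pi y/d)$ on $S$ and $g=0$ elsewhere. Define

$$
\nu=\frac{(-g,1)}{(1+g^2)^{1/2}},\qquad q^0=\chi\nu,\qquad f=-\operatorname{div}q^0=-\chi'+\frac{g_x+gg_y}{(1+g^2)^{3/2}} .
$$

Then $q^0\in Q$. The last fraction vanishes on the horizontal sides of $S$, is bounded by $Cd^\beta$, and has Lipschitz constant at most $Cd^{\beta-1}$. Hence $\|f\|_\beta\le M_0$ with $M_0$ independent of $N$.

The strip $S$ consists of $2N$ rows of height $d$. The curves orthogonal to $\nu$ tilt in opposite directions in consecutive rows. We show that a change of order $\tau d$ in the divergence allows the field to be straightened, and that this gains an amount of order $\tau^{2\kappa}$ in the dual functional.

*The lower bound for the energy.* Put

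$$
I(x,y)=\int_0^y\partial_xq_1^0(x,y')\,dy',\qquad q=\big(0,\ q_2^0+I-\pi\tau d\,\chi_1\big).
$$

Within $S$, the integrand is bounded by $\pi\tau$, has a fixed sign in each row for fixed $x$, and changes sign under $y\mapsto y+d$. Therefore $I=0$ outside $S$ and $|I|\le\pi\tau d$. For large $N$ we have $0\le q_2\le(1+g^2)^{-1/2}$ in $S$ and $0\le q_2\le\chi$ elsewhere. Thus $q\in Q$ and $\operatorname{div}q=\operatorname{div}q^0-\pi\tau d\,\chi_1'$. By (2.2),

$$
\int_\Omega\omega(|q|)\ge\omega_0+c\int_S|g|^{2\kappa}\ge\omega_0+c_3\tau^{2\kappa}. \tag{5.4}
$$

*The upper bound for the energy.* In the row $y=d(j+t)$, $0<t<1$, define

$$
Z=\frac1\pi\Big(\log\tan\frac{\pi t}2+(-1)^jR\cos\pi x\Big).
$$

Differentiation gives

$$
\nabla Z=\frac{(-g,1)}{d\sin\pi t}, \tag{5.5}
$$

so $\nabla Z$ is a positive multiple of $\nu$ and $|\nabla Z|\ge1/d$.

Let $\Theta=\Lambda\tau^{2\kappa-2}$, where $\Lambda\ge\max\{1,4/c_3\}$ is fixed. Then $e_\Theta\le c_3\tau^{2\kappa}/4$. In each row put

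$$
W=\mathrm{const}+\Theta d\,\max\{-2R,\min\{Z,2R\}\}.
$$

This function is constant near each horizontal side of the row. Outside $S$ let $W$ depend only on $y$, with $W'=t_\Theta(\chi)$. Choose the additive constants so that $W$ is continuous and vanishes at $y=0$. Then $W$ is Lipschitz, $q^0\cdot\nabla W=\chi|\nabla W|$, and $|W|\le3\Theta R$.

The truncation is inactive where $|\log\tan(\pi t/2)|\le5R$. Hence $|\nabla W|\ge\Theta$ in $S$ outside a set of measure at most $Ce^{-5R}$. By (5.2) and (5.3),

$$
\mathcal E(u_\gamma)\le\gamma\big(\omega_0+\tfrac14c_3\tau^{2\kappa}+Ce^{-5R}\big)+5\gamma^2\Theta^2R^2. \tag{5.6}
$$

*Choice of $N$.* Since $\beta<1$, we have $Ce^{-5R}\le c_3\tau^{2\kappa}/4$ for large $N$. Also, $5\gamma\Theta^2R^2\le c_3\tau^{2\kappa}/4$ holds if

$$
\gamma\le c_4\,d^2\tau^{2-2\kappa}=c_4(\tau d)^{1/\theta},\qquad c_4=\frac{c_3}{20\Lambda^2}.
$$

For small $\gamma$, take the largest $N$ with this property. Then $N$ is large and $\gamma\ge c\,d^2\tau^{2-2\kappa}$. Comparing (5.6) with (5.1) and (5.4), we find

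$$
C\tau d\,\|u_\gamma\|_{L^1}\ge\tfrac14c_3\gamma\tau^{2\kappa}\ge c\,(\tau d)^2 .
$$

Hence $\|u_\gamma\|_{L^1}\ge c\tau d\ge c\gamma^\theta$. This proves part (a).

### 5.3. A single datum

Divide $S$ into the strips $S_j=(0,1)\times(\frac34-2^{-j},\frac34-2^{-j-1})$, $j\ge1$. Define $g$ on $S_j$ as above, with $d_j=2^{-j^2-3}$ and $\tau_j=d_j^{(1+\beta)/2}$. Each $S_j$ consists of an even number of rows. Define $\nu$, $q^0$, and $f$ as before, and put $h=-f$. The oscillating parts of $f$ vanish on the horizontal sides of their strips and have uniformly bounded norms. Thus $\|f\|_\beta<\infty$.

We claim that $\Psi(h)\le\omega_0$. Let $q\in Q$ satisfy $\operatorname{div}q=h$. Let $W$ be any truncation of $Z$ in a single row, extended by constants above and below that row. By (5.5),

$$
\int_\Omega q\cdot\nabla W=\int_\Omega q^0\cdot\nabla W=\int_\Omega|\nabla W| .
$$

So $q=\nu$ a.e. where $\nabla W\neq0$. As the row and the truncation are arbitrary, $|q|=1$ a.e. in $S$. Outside $S$, testing with functions of $y$ shows that the $x$-average of $q_2$ equals $\chi(y)$. Jensen's inequality now proves the claim.

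For large $j$, straighten $q^0$ in $S_j$ only. That is, replace $q^0$ there by $(0,q_2^0+I)$, with $I$ integrated from the lower side of $S_j$, and then subtract $(0,\pi\tau_jd_j\chi_1)$ on all of $\Omega$. The resulting field belongs to $Q$, is nowhere longer than $q^0$, and has divergence $k_j=h-\pi\tau_jd_j\chi_1'$. As in (5.4),

$$
\Psi(k_j)-\Psi(h)\ge c\,2^{-j}\tau_j^{2\kappa}=c\,2^{-j}(\tau_jd_j)^{2-1/\theta}.
$$

Suppose that $\|u_\gamma\|=O(\gamma^\vartheta)$ as $\gamma\to0$ for some $\vartheta>\theta$. Since $u_\gamma$ is bounded, such an estimate then holds for all $\gamma>0$. Lemma 4.2 with $\eta=(\tau_jd_j)^{1/\vartheta}$ gives

$$
\Psi(k_j)-\Psi(h)\le C(\tau_jd_j)^{2-1/\vartheta}.
$$

The last two bounds are incompatible for large $j$, because $d_j$ decays faster than any geometric sequence. This proves part (b). ∎

## Appendix A. Proof of Lemma 3.1

With $\Lambda=M+2$, the set $A$ satisfies $P(A)\le P(A')+\Lambda|A\triangle A'|$ for all $A'$. In the plane, such a set has an open representative whose boundary is an embedded $C^1$ curve without singular points [18, Theorems 21.8 and 28.1]. This statement is local and thus applies on $\mathbb T$. By compactness there are finitely many boundary components.

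Write $\partial A$ locally as a graph and vary the graph in both directions. The minimality of $A$ shows that the distributional curvature satisfies $|k-h|\le\lambda$. Hence the curves are $C^{1,1}$ and $|k|\le\Lambda$.

Fix $\varrho\le1/(10\Lambda)$ smaller than the injectivity radius of $\mathbb T$, and let $\mathcal B$ be a disk with radius $\varrho$ and center $x$. Compare $A$ with the sets obtained by adding or removing a concentric disk. One of the two traces on the circle has at most half its length, and therefore

$$
\mathcal H^1(\partial A\cap\mathcal B)\le\pi\varrho+\Lambda\pi\varrho^2<3.6\,\varrho. \tag{A.1}
$$

Along $\partial A\cap\mathcal B$, the second arclength derivative of the squared distance to $x$ is at least $2-2\Lambda\varrho>0$. So every component of $\partial A\cap\mathcal B$ is an arc with both ends on $\partial\mathcal B$, and it has a unique point nearest to $x$.

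An arc that comes within $\varrho/10$ of $x$ has length at least $1.8\varrho$. By (A.1) there is at most one such arc. Thus every point at distance less than $\varrho/10$ from $\partial A$ has a unique nearest point on $\partial A$.

Put $r_0=\varrho/20$. By [12, Theorem 4.8], the nearest-point projection is Lipschitz on $\{|b|\le r_0\}$, and hence $b$ is $C^{1,1}$ there. In the normal coordinates $(y,t)\mapsto y+t\nu_A(y)$ the length element is $1+tk\ge1/2$. This gives $\Delta b=k/(1+bk)$. Finally, each component of $\partial A$ leaves every disk of radius $\varrho$, so its length is at least $2\varrho$. Its parallel curves therefore have length at least $\varrho\ge r_0$. ∎
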